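\documentclass[conference]{IEEEtran}
\usepackage{cite,amsfonts,amsmath,amssymb}

\newcommand{\Cc}{{\cal C}}
\newcommand{\Dc}{{\cal D}}
\newcommand{\Dlin}{{\cal D}_{\rm lin}}
\newcommand{\Am}{{\bf A}}
\newcommand{\Bm}{{\bf B}}
\newcommand{\Gm}{{\bf G}}
\newcommand{\Hm}{{\bf H}}
\newcommand{\Id}{{\bf I}}
\newcommand{\Km}{{\bf K}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Worst-Case Efficiency of Virtual Full-Duplex Relaying in Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A virtual full-duplex relay is a group of half-duplex radios that takes the place of one full-duplex relay. On a multihop line, two radios per relay are known to preserve the degrees of freedom (DoF). We study this substitution in Gaussian networks of arbitrary topology and traffic. We assume that the $r$ radios of a relay inherit its channel gains and hear one another through a common nonzero channel. We prove that $r$ radios always retain a fraction $1-1/r$ of the full-duplex DoF region. Conversely, we construct multiple-unicast networks with multi-antenna relays in which the retained fraction is at most $1-1/\binom{r}{\lfloor r/2\rfloor}+(r+2)/L$, where $L$ is the number of antennas. The worst-case efficiency is therefore exactly $1/2$ for two radios and exactly $2/3$ for three, and no fixed number of radios is lossless in all networks. For larger $r$, we find it exactly when the radios of a relay transmit one at a time, and when the full-duplex benchmark uses linear relaying. With two radios, a strict loss already occurs for two flows and two single-antenna relays.
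\end{abstract}

\begin{IEEEkeywords}
Virtual full-duplex relaying, half-duplex relays, multiple unicast, network equivalence, degrees of freedom
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A full-duplex relay must receive a weak signal next to its own strong transmission. One way to avoid the required cancellation hardware is to install two half-duplex radios and let them take turns \cite{Rankov,HongCaire}. The pair then receives and transmits in every time slot, and is called a {\em virtual} full-duplex relay. However, each radio hears only half of the incoming signal, and hears it mixed with the transmission of its partner.

Hong and Caire \cite{HongCaire} asked whether such pairs can match ideal full-duplex relays over many hops. For a line of $K$ stages, quantize-map-and-forward (QMF) \cite{Avestimehr} and noisy network coding \cite{Lim} give a gap that is linear in $K$ and independent of the power. Optimized quantization makes the gap logarithmic in $K$ \cite{HongCaire}; see also \cite{Kolte}. Hong, Mari\'c, Hui and Caire \cite{HMHC} raised the rates further by mixing QMF with decode-and-forward, and proposed carrying the approach over to general networks. On the line, then, the substitution costs no degrees of freedom (DoF).

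These results rest on the cut-set bound and on a destination that decodes everything, including the inter-relay interference. When different destinations want different messages, neither tool is enough, and the full-duplex DoF region is itself unknown in general. Earlier comparisons treat particular classes of networks. Cadambe and Jafar \cite{Cadambe} studied the effect of full-duplex operation in fully connected networks with generic gains. Shin {\em et al.} \cite{Shin} recovered the full-duplex DoF of a two-hop multi-pair network by selecting alternating relays from a large pool. We are not aware of a published guarantee for virtual full-duplex relaying that covers every topology and traffic pattern.

In this paper, we give such a guarantee and show that it is best possible for two and for three radios. As in the Gaussian model of \cite{HMHC}, the radios of a relay have equal gains to the rest of the network and a common inter-radio channel. We obtain four results:
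\begin{enumerate}
\item If the inter-radio channels are nonzero, $r$ radios per relay can run any full-duplex code with a fraction $1-1/r$ of its DoF.
\item For every inter-radio matrix, some network prevents any scheme from exceeding the fraction $1-1/\binom{r}{\lfloor r/2\rfloor}$, up to a term that vanishes as the number of relay antennas grows.
\item The latter fraction is always achievable if the full-duplex relays act linearly.
\item Two radios lose DoF even in a small single-antenna network.
\end{enumerate}

The emulation in 1) stacks independent runs of a code, as in the network equivalence theory of \cite{Koetter}. It also uses the exact simulation of Gaussian noise by a randomly scaled dithered quantizer \cite{Wilson,Agustsson}. The networks in 2) and 4) rely on interference neutralization \cite{Rankov,Mohajer}, and their analysis starts by rounding signals, as in \cite{Avestimehr,Anand}. Distinct on-off patterns, which appear in 3), were used for a different kind of virtual full-duplex operation in \cite{Guo}.

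\section{Network Model}\label{sec:model}

A network consists of finitely many sources, relays and destinations, each with one or more antennas. Sources only transmit and destinations only receive. In the {\em full-duplex} network, node $v$ observes
\begin{equation*}
Y_v[t]=\sum_{u\neq v}\Hm_{vu}X_u[t]+Z_v[t].
\end{equation*}
The complex matrices $\Hm_{vu}$ are fixed and known to all nodes, and the noise entries are i.i.d.\ ${\cal CN}(0,1)$. The input of a relay is a function of its earlier observations.

The messages $W_s$ are independent and uniform. Each is held by one source and wanted by an arbitrary nonempty set of destinations. The traffic is {\em multiple unicast} if every message has its own source and its own single destination. In a code of length $n$, every transmitter uses energy at most $nP$, whatever it observes.

In the {\em virtual} network, each relay $v$ is replaced by $r\geq2$ half-duplex radios, each with the same numbers of antennas as $v$ and the same energy budget. Each radio chooses its mode and its input $X_{v,i}[t]$ from its own earlier observations. Let $S_v[t]\subseteq\{1,\ldots,r\}$ be the set of transmitting radios, and let $X_v=\sum_iX_{v,i}$. A radio in $S_v[t]$ observes nothing. A radio $i\notin S_v[t]$ has $X_{v,i}[t]=0$ and observes
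\begin{equation}
Y_{v,i}[t]=\sum_{u\neq v}\Hm_{vu}X_u[t]+\Gm_vX_v[t]+Z_{v,i}[t],\label{eq:model}
\end{equation}
with independent noises at different radios. We call $\Gm_v$ the {\em inter-radio matrix}. A single-antenna line with $r=2$ and alternating modes is the Gaussian channel of \cite[Sec.~IV]{HMHC}.

Let $\Cc(P)$ and $\Cc_r(P)$ be the capacity regions of the two networks. Their DoF regions $\Dc$ and $\Dc_r$ are the closures of the sets of limits $\lim_{P\to\infty}R(P)/\log P$ of achievable rate tuples. Logarithms are in base two. Scaling the power by a constant does not change a DoF region.

In {\em linear relaying}, time is divided into frames of some length $n_0$. Within each frame, every full-duplex relay applies a strictly causal linear map that does not depend on $P$. A frame is then one use of a memoryless Gaussian channel from the sources to the destinations. Let $\Dlin$ be the closure of the union of the DoF regions of all these channels, each divided by its $n_0$. A linear relay uses energy $O(nP)$ with probability tending to one, and can fall silent otherwise. Hence $\Dlin\subseteq\Dc$.

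\section{Main Results}\label{sec:main}

\begin{definition}\label{def:eta}
The {\em worst-case efficiency} $\eta_r$ is the largest $\eta$ such that $\eta\Dc\subseteq\Dc_r$ for all networks, all traffic patterns and all nonzero inter-radio matrices. We also write
\begin{equation*}
w_r=\binom{r}{\lfloor r/2\rfloor}.
\end{equation*}
\end{definition}

Let $L_v$ denote the number of receive antennas of relay $v$, and $\|\cdot\|$ the spectral norm.

\begin{theorem}\label{thm:emul}
Consider any network and traffic pattern, with $\Gm_v\neq0$ for every relay $v$. For all $r\geq2$ and $P>0$,
\begin{equation*}
\frac{r-1}{r+\theta}\,\Cc(P)\subseteq\Cc_r(2rP),\quad
\theta=\sum_v\frac{3r^2L_v}{\log(1+\|\Gm_v\|^2P)}.
\end{equation*}
In particular, $(1-1/r)\Dc\subseteq\Dc_r$. This is achieved with at most one radio of each relay transmitting at a time.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:emul}.
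\end{IEEEproof}

\begin{theorem}\label{thm:conv}
Let $r\geq2$, $L\geq1$, and let $\Gm$ be any $L\times L$ matrix. There is an acyclic multiple-unicast network with two-antenna terminals, $L$-antenna relays and $\Gm_v=\Gm$ for all $v$, such that $(1,\ldots,1)\in\Dlin$, while every $(d_1,\ldots,d_N)\in\Dc_r$ satisfies
\begin{equation}
\frac1N\sum_{s=1}^Nd_s\leq1-\frac1{w_r}+\frac{r+2}{L}.\label{eq:conv}
\end{equation}
If at most one radio of each relay may transmit at a time, (\ref{eq:conv}) holds with $r$ in place of $w_r$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:conv}.
\end{IEEEproof}

\begin{theorem}\label{thm:lin}
For any network, traffic pattern and inter-radio matrices, and all $r\geq2$, we have $(1-1/w_r)\Dlin\subseteq\Dc_r$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:lin}.
\end{IEEEproof}

Since $w_2=2$ and $w_3=3$, letting $L\to\infty$ in Theorem~\ref{thm:conv} with $\Gm=\Id$ gives:

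\begin{corollary}\label{cor:main}
We have $\eta_2=1/2$, $\eta_3=2/3$, and
\begin{equation*}
1-1/r\leq\eta_r\leq1-1/w_r<1\quad\mbox{for all }r\geq2.
\end{equation*}
If the radios of each relay transmit one at a time, the worst-case efficiency equals $1-1/r$. If $\Dc$ is replaced by $\Dlin$ in Definition~\ref{def:eta}, with no such restriction on the radios, it equals $1-1/w_r$.
\end{corollary}

\begin{remark}\label{rem:multicast}
If every destination wants every message, two alternating radios lose no DoF. Let $f(J,I)$ be the rank of the channel from the nodes in $J$ to those in $I$, with the $\Gm_v$ as diagonal blocks. A cut of the virtual network is a pair of node sets $\Omega_1,\Omega_2$, one for each radio index, that agree on the terminals. By the bisubmodularity of the rank \cite{Schrijver}, twice its DoF value satisfies
\begin{align*}
&f(\Omega_1,\Omega_2^c)+f(\Omega_2,\Omega_1^c)\\
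&\quad\geq f(\Omega_\cup,\Omega_\cup^c)+f(\Omega_\cap,\Omega_\cap^c),
\end{align*}
where $\Omega_\cup$ and $\Omega_\cap$ are the union and intersection of the two sets. The terms on the right are full-duplex cuts separating the same terminals. For this traffic, noisy network coding attains the cut values in DoF \cite{Lim}. This is why the loss in Theorem~\ref{thm:conv} does not appear in \cite{HongCaire,HMHC}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:emul}}\label{sec:emul}

Fix a full-duplex code of length $n$, power $P$, rates $R_s$ and error probability at most $\epsilon$. We run $B$ batches, each containing $r-1$ copies of this code, and let $B\to\infty$ with $n$ fixed. The copies advance together in $n$ steps. Before each step, all radios of a relay will hold the same observation history for every copy. We use common randomness and remove it at the end.

\textbf{Codebook generation:} For each message, draw an outer codebook of length $(r-1)B$ with i.i.d.\ symbols uniform on $\{1,\ldots,2^{nR_s}\}$. Each symbol of the chosen codeword is the message of one copy.

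\textbf{Encoding:} Consider one batch in step $t$. Every source and every radio applies the full-duplex encoder of its node to obtain the inputs $X^{(1)},\ldots,X^{(r-1)}$ of the copies, and sets $X^{(r)}=-\sum_{i<r}X^{(i)}$. The batch takes $r$ channel uses. In the $i$-th, every source and radio $i$ of every relay send $\sqrt2X^{(i)}$, while the other radios listen.

A listening radio of relay $v$ knows $X_v^{(i)}$, so it can remove the inter-radio term in (\ref{eq:model}). After division by $\sqrt2$, it has
\begin{equation*}
T^{(i)}=\sum_{u\neq v}\Hm_{vu}X_u^{(i)}
\end{equation*}
in ${\cal CN}(0,\Id/2)$ noise. Radio $i$ misses $T^{(i)}$, but estimates it from the identity $\sum_{j=1}^rT^{(j)}=0$. Thus every radio $i$ has an estimate $V_i$ of $T=(T^{(1)},\ldots,T^{(r-1)})$, with Gaussian error of variance at most $(r-1)/4$ per real coordinate. For radio $r$, the real coordinates of the error are i.i.d.\ ${\cal N}(0,1/4)$.

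\textbf{Synchronization:} The encoders may be discontinuous, so the radios must agree exactly on one observation with the correct law. For each real coordinate, draw independent common variables $\rho$ and $\xi$. Here $\rho$ is the length of a standard Gaussian vector in $\mathbb{R}^3$, and $\xi$ is uniform on $[-1/2,1/2]$. With $\lfloor\cdot\rceil$ denoting rounding, define coordinatewise
\begin{equation*}
J_i=\lfloor V_i/\rho+\xi\rceil,\qquad\hat Y=\rho\,(J_r-\xi).
\end{equation*}
Given $\rho$, $V_r$ and the past, $\hat Y-V_r$ is uniform on $[-\rho/2,\rho/2]$. A coordinate of a uniform point on the unit sphere in $\mathbb{R}^3$ is uniform on $[-1,1]$. Averaging over $\rho$ therefore makes $\hat Y-V_r$ an ${\cal N}(0,1/4)$ variable, independent of $V_r$ and the past. Hence $\hat Y$ equals $T$ plus fresh ${\cal CN}(0,\Id)$ noise, as in the full-duplex network.

It remains to convey $J_r$ to the other radios. Over all batches it has $m=2(r-1)L_vB$ coordinates. Each satisfies
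\begin{equation*}
|J_r-J_i|\leq1+|V_r-V_i|/\rho.
\end{equation*}
The right side is i.i.d.\ across batches. Its mean is less than $1+\sqrt r/2<r$, because $\mathbb{E}[1/\rho]=\sqrt{2/\pi}$. So $\|J_r-J_i\|_1\leq rm$ with probability tending to one. The number of integer vectors of $\ell_1$ norm at most $rm$ is at most
\begin{equation*}
2^{rm}\sum_{z\in\mathbb{Z}^m}2^{-\|z\|_1}=2^{rm}3^m.
\end{equation*}
A random bin index of $(r+2)m$ bits thus lets radio $i$ identify $J_r$, with collision probability at most $(3/4)^m$.

Radio $r$ sends this index at power $P$ along the strongest singular direction of $\Gm_v$, while the rest of the network is silent. Since $(r+2)m<3r^2L_vB$, all relays can do so reliably, one after another, in a total of $\theta B$ channel uses. Every radio then appends $\hat Y$ to its histories.

\textbf{Decoding:} Each destination divides its first $r-1$ observations of a batch by $\sqrt2$ and adds ${\cal CN}(0,\Id/2)$ noise. After $n$ steps, it applies the full-duplex decoder to each copy.

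Consider an ideal system in which every $J_r$ is delivered correctly. It agrees with the real one with probability tending to one as $B\to\infty$. In the ideal system, the copies are i.i.d.\ runs of the full-duplex code. By Fano's inequality, an outer symbol of message $s$ and its estimate at any intended destination have mutual information at least $(1-\epsilon)nR_s-1$. Joint typicality decoding of the outer codes therefore achieves all rates below
\begin{equation*}
\frac{r-1}{r+\theta}\Big((1-\epsilon)R_s-\frac1n\Big).
\end{equation*}

The scheme lasts $nB(r+\theta)$ channel uses. On every realization, a transmitter spends at most $2r(r-1)nBP$ in the encoding phases and $\theta nBP$ in synchronization, so power $2rP$ suffices. We may therefore fix all auxiliary randomness at a value whose error probability is at most the average. Letting $n\to\infty$ and $\epsilon\to0$ proves the inclusion. The DoF statement follows because $\theta\to0$ as $P\to\infty$.

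\subsection{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}

In our network, each destination hears a relayed signal and a reference copy of the interference contained in it. We will track the part of the relayed signal that the reference does not explain. If the average DoF exceeds the bound, the entropy of this part must drift steadily from stage to stage. This is impossible in a deep network.

Write $\Gm=\Am\,{\rm diag}(\delta_1,\ldots,\delta_L)\,\Bm$, with $\Am,\Bm$ invertible and $\delta_b\in\{0,1\}$. We specify the network in terms of the relay inputs $\Bm X$ and the relay outputs $\Am^{-1}Y$. In these coordinates, the inter-radio matrix is ${\rm diag}(\delta_b)$, the noise has a fixed nonsingular covariance, and energies change by at most a constant factor. Put $\sigma_b=1-2\delta_b$.

\textbf{Topology:} Let $K=L(2L+3)$ and $M=L^{K-1}$. There are $K$ stages of relays ${\rm R}_{k,p}$, with $p\in\mathbb{Z}_M$. For each {\em level} $b\in\{1,\ldots,L\}$, a {\em path} starts at every first-stage relay and proceeds from ${\rm R}_{k,p}$ to ${\rm R}_{k+1,p+bL^{k-1}}$. There are $ML$ paths, and every relay lies on exactly one path of each level.

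The $K$ relays of a path divide it into $K+1$ {\em segments}, beginning with an initial segment before the first stage. A relay thus has one incoming and one outgoing segment at each level. For each $k\leq K$, the sums $\sum_{j<k}b_jL^{j-1}$ with $b_j\in\{1,\ldots,L\}$ are distinct modulo $M$. Consequently:
\begin{itemize}
\item[(T)] Walking backward from the $L$ incoming segments of a relay, with changes of level allowed, one reaches $L$ disjoint sets of initial segments.
\end{itemize}
At level $b$, the {\em near} segment of a relay is the incoming one if $\delta_b=0$ and the outgoing one if $\delta_b=1$. The other is its {\em far} segment.

There is one session for each pair of a relay and a level, so $N=MKL$. The source of session $s$ is attached to the path of that level through that relay. Its two antenna inputs are $U^s$ and $V^s$.

\textbf{Channel gains:} Each segment $e$ has a {\em signal} $Y_e$ and a {\em reference} $U_e$. Both are noiseless linear combinations of the current channel inputs. On an initial segment, $U_e=\sum U^s$ and $Y_e=\sum V^s$, summed over the sources attached to the path. At a relay with total input $(X_1,\ldots,X_L)$, the outgoing signal of level $b$ is the incoming one plus $X_b$.

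Let $(U_b,Y_b)$ belong to the near segment of level $b$ of this relay, and $(\bar U_b,\bar Y_b)$ to the far segment. Then
\begin{equation}
\bar Y_b=Y_b+\sigma_bX_b,\label{eq:sig}
\end{equation}
and we define the outgoing references by requiring
\begin{equation}
\bar U_b=U_1+\cdots+U_b.\label{eq:ref}
\end{equation}
For $b=1,\ldots,L$ in turn, (\ref{eq:ref}) gives the outgoing reference as the incoming one plus or minus references of lower levels. So every reference is an integer combination of the $U^s$ of its own and lower levels. In particular, $U^s$ has coefficient one all along its own path.

The external signal at antenna $b$ of a relay is its incoming signal of level $b$. By (\ref{eq:model}), a listening radio then hears exactly the near signals $(Y_1,\ldots,Y_L)$ in noise. The destination of the session $s$ belonging to this relay and level $b$ hears $Y_b$ on one antenna and $U_b-U^s$ on the other, both in noise. All gains are integers, and the network is acyclic.

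\textbf{Full-duplex scheme:} A source on a path of level $b$ sends $V^s[t]=U^s[t-b]$, with all signals taken as zero before the start of the frame. A relay forms its near signals by adding $\delta_aX_a$ to the output of antenna $a$. Ignoring noise, it sends
\begin{equation*}
X_b[t]=\sigma_b\sum_{a<b}Y_a[t-b+a].
\end{equation*}
Then (\ref{eq:sig}) reads $\bar Y_b[t+b]=\sum_{a\leq b}Y_a[t+a]$, which is the recursion (\ref{eq:ref}). Hence $Y_e[t+b]=U_e[t]$ on every segment of level $b$. By subtraction, the destination obtains $U^s[t]$ for $t\leq n_0-L$, in noise whose variance does not depend on $P$. Letting $n_0\to\infty$ shows that $(1,\ldots,1)\in\Dlin$.

\textbf{Rounding:} Fix any code for the virtual network. Round each input of each source and radio to the nearest Gaussian integer. For an integer combination of inputs, the lower-case letter will denote the same combination of the rounded inputs, over all $n$ times. We call it an {\em integer signal}. Its restriction to a set $C$ of times is written $y^C$.

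\begin{lemma}\label{lem:round}
Fix a virtual network with integer gains, nonsingular noise covariances and energies $O(nP)$, where $P\geq2$. For every code there is a random variable $\Gamma$ with the following properties, in which the constants do not depend on $n$, $P$ or the code.
\begin{enumerate}
\item $\Gamma$ determines all modes. Given $\Gamma$, each observation is a function of the corresponding integer signal at the same time.
\item The tuple $W$ of all messages has $I(W;\Gamma)=O(n)$.
\item If $y$ is a fixed scalar integer signal and $\Gamma$ determines $C$, then $H(y^C|\Gamma)\leq\mathbb{E}|C|\log P+O(n)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
At every receive antenna and time, subtract the integer signal from the channel output, using the expression (\ref{eq:model}) even if the radio is transmitting. Let $E$ collect these differences, and let $\Gamma$ consist of $E$ and all modes. This gives 1).

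We have $E[t]=\Phi[t]+Z[t]$, where the rounding error $\Phi[t]$ is bounded by a constant and $Z[t]$ is independent of $(W,E^{t-1},\Phi[t])$. Hence $h(E)\leq O(n)$ and $h(E|W)\geq\sum_th(Z[t])$. The modes have entropy $O(n)$, and 2) follows.

Finally, $\|y\|^2=O(nP)$. By comparing volumes, a restriction of $y$ to $j\geq1$ times takes at most $(cnP/j)^j$ values, for a constant $c$. Since $j\log(cn/j)\leq O(n)$ for $j\leq n$, we get 3).
\end{IEEEproof}

From now on, all entropies and mutual informations are conditioned on $\Gamma$ and divided by $n\log P$, and ``function of'' allows dependence on $\Gamma$. We consider codes that approach a point of $\Dc_r$. We write $a\lesssim b$ if $a\leq b+o(1)$ as $n\to\infty$ and then $P\to\infty$, and $a\approx b$ if also $b\lesssim a$.

Let $f_1,\ldots,f_j$ be functions of disjoint sets of messages. Their total correlation is at most that of the messages, which is negligible by 2). Thus
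\begin{equation}
\sum_iH(f_i)\approx H(f_1,\ldots,f_j).\label{eq:indep}
\end{equation}
Applying (\ref{eq:indep}) to the messages themselves gives, for any $f$,
\begin{equation}
\sum_sI(W_s;f)\lesssim H(f).\label{eq:spread}
\end{equation}
By 1), 2) and Fano's inequality, $d_s\lesssim I(W_s;f)$ when $f$ consists of the integer signals heard by the destination of $W_s$.

Put $Q_e=(u_e,y_e)$. By 1) and induction on time, the rounded inputs of a relay are functions of its incoming integer signals. So each $Q_e$ is a function of the pairs on the initial segments reached by walking backward from $e$.

\textbf{Decoding constraints:} Let $e(s)$ be the segment heard by the destination of $s$, and $e_0(s)$ the initial segment of its path. Write $(u,y)=Q_{e(s)}$. Since $u-u^s$ is a function of the other messages, (\ref{eq:indep}) gives
\begin{align*}
d_s&\lesssim I(W_s;y\,|\,u-u^s)\leq I(W_s,u;y)\\
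&\leq I(u;y)+I(W_s;Q_{e(s)}).
\end{align*}
Moreover, $Q_{e(s)}$ is a function of $Q_{e_0(s)}$ and of the messages attached to other paths. By (\ref{eq:indep}), the last term is thus $\lesssim I(W_s;Q_{e_0(s)})$. By (\ref{eq:spread}), these terms sum to at most $2+o(1)$ over the sessions of one path. Therefore
\begin{equation}
\sum_sd_s\lesssim\sum_sI(u_{e(s)};y_{e(s)})+2ML.\label{eq:fano}
\end{equation}

\textbf{Half-duplex constraint:} The subsets of $\{1,\ldots,r\}$ can be partitioned into $w_r$ chains under inclusion \cite{deBruijn}. Those of size at most one can be partitioned into $r$ chains. Let $w=w_r$ or $w=r$, according to the case considered.

\begin{lemma}\label{lem:key}
Fix a relay, with near pairs $Q_b=(u_b,y_b)$ and far pairs $(\bar u_b,\bar y_b)$. Let $\tau=\sum_bH(Q_b)-H(Q_1,\ldots,Q_L)$. Then
\begin{align}
\sum_bI(u_b;y_b)\lesssim{}&L\Big(1-\frac1w\Big)+r+1+L\tau\nonumber\\
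&+\sum_b\big[H(\bar y_b|\bar u_b)-H(y_b|u_b)\big].\label{eq:key}
\end{align}
\end{lemma}
\begin{IEEEproof}
As a function of $\Gamma$, choose a chain that contains the transmitting set $S[t]$ for at least $n/w$ times $t$. For $k=0,\ldots,r$, let $C_k$ be the set of times at which $S[t]$ lies in this chain and has size $k$. Let $A$ be the set of remaining times, so that $H(y_b^A)\lesssim1-1/w$. Define
\begin{equation*}
D_k=A\cup C_0\cup\cdots\cup C_{k-1},\quad F_k=(y_1^{D_k},\ldots,y_L^{D_k}).
\end{equation*}
A radio that transmits during $C_k$ also transmits during every $C_j$ with $j\geq k$, so it listens only within $D_k$. Hence $x_b^{C_k}$ is a function of $F_k$. By (\ref{eq:sig}), so is $\bar y_b^{C_j}$ for every $j<k$. By (\ref{eq:ref}), $\bar u_b$ is a function of $\bar u_L$ and $Q_{>b}=(Q_{b+1},\ldots,Q_L)$. Therefore
\begin{align}
H(\bar y_b|\bar u_b)
&\geq\sum_kH(\bar y_b^{C_k}\,|\,\bar u_b,\bar y_b^{C_0},\ldots,\bar y_b^{C_{k-1}})\nonumber\\
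&\geq\sum_kH(\bar y_b^{C_k}\,|\,\bar u_L,F_k,Q_{>b})\nonumber\\
&=\sum_kH(y_b^{C_k}\,|\,\bar u_L,F_k,Q_{>b})\nonumber\\
&\geq\sum_kH(y_b^{C_k}\,|\,F_k,Q_{>b})-\sum_k\alpha_{b,k},\label{eq:chain}
\end{align}
where $\alpha_{b,k}=I(Q_b;\bar u_L\,|\,F_k,Q_{>b})$. For each $k$, the chain rule gives
\begin{equation}
\sum_b\alpha_{b,k}\leq H(\bar u_L)\lesssim1.\label{eq:alpha}
\end{equation}
Next, let $Q_{\neq b}$ collect the other near pairs. Since $F_k$ is a function of $(y_b^{D_k},Q_{\neq b})$, the first sum in (\ref{eq:chain}) is at least
\begin{align*}
\sum_kH(y_b^{C_k}|y_b^{D_k},Q_{\neq b})&=H(y_b\,|\,y_b^A,Q_{\neq b})\\
&\geq H(y_b)-H(y_b^A)-\tau,
\end{align*}
where we used $I(Q_b;Q_{\neq b})\leq\tau$. Substitute $H(y_b)=I(u_b;y_b)+H(y_b|u_b)$, sum over $b$, and apply (\ref{eq:alpha}).
\end{IEEEproof}

\textbf{Summing over the network:} We add (\ref{eq:key}) over all $MK$ relays. Along a path, the near segment is either always the incoming one or always the outgoing one. The bracketed terms therefore telescope, and contribute at most $1+o(1)$ per path.

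To bound $\tau$, let $Q_b^{\rm in}$ and $Q_b^{\rm out}$ be the incoming and outgoing pairs of a relay. Its near pairs determine its rounded inputs. By (\ref{eq:sig}) and (\ref{eq:ref}), they then determine its far pairs, and hence all incoming pairs. By (T), the incoming pairs are functions of disjoint sets of messages. So (\ref{eq:indep}) gives $H(Q_1,\ldots,Q_L)\gtrsim\sum_bH(Q_b^{\rm in})$, that is,
\begin{equation*}
\tau\lesssim\sum_{b:\,\delta_b=1}\big[H(Q_b^{\rm out})-H(Q_b^{\rm in})\big].
\end{equation*}
These terms also telescope, to at most $2+o(1)$ per path. Together with (\ref{eq:fano}), we obtain
\begin{equation*}
\sum_sd_s\leq N\Big(1-\frac1w\Big)+MK(r+1)+ML(2L+3).
\end{equation*}
Dividing by $N=MKL$ and using $K=L(2L+3)$ gives (\ref{eq:conv}).

\subsection{Proof of Theorem~\ref{thm:lin}}\label{sec:lin}

Fix a linear relaying scheme. Over one frame, a relay sends $X=\Km Y$, with $\Km$ strictly block lower triangular. Let $\Gm$ now denote its inter-radio matrix applied at every time, and put $\tilde Y=Y+\Gm X$. Then $X=\Km'\tilde Y$, where $\Km'=(\Id+\Km\Gm)^{-1}\Km$ is again strictly block lower triangular.

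Let $w=w_r$, and let $S_1,\ldots,S_w$ be the sets of $\lfloor r/2\rfloor$ radios. For $j\neq j'$, choose a radio $i(j,j')\in S_j\setminus S_{j'}$. Run $w$ copies of the scheme. The first $w-1$ carry independent messages. In the last, each source sends minus the sum of its inputs in the others. Without noise, linearity gives $\sum_j\tilde Y^{(j)}=0$ at every relay, so
\begin{equation}
X^{(j)}[t]=-\sum_{j'\neq j}(\Km'\tilde Y^{(j')})[t].\label{eq:shares}
\end{equation}

Replace time $t$ by $w$ channel uses. In the $j$-th, the sources send their inputs for copy $j$, and the radios in $S_j$ transmit. Radio $i(j,j')$ contributes the term $j'$ of (\ref{eq:shares}). It can do so because it has listened during every earlier channel use of copy $j'$. By induction on $t$, the noiseless signals of all copies equal those of the full-duplex scheme.

With noise, each destination sees in each copy the original end-to-end matrices and Gaussian noise. This noise is i.i.d.\ over frames, and its covariance does not depend on $P$. The original noise covariance is at least $\Id$. If the sources scale their inputs by a large enough constant, each destination can rescale and add noise to reproduce its original channel. The radios use energy $O(nP)$ with probability tending to one. A union bound over the copies and destinations shows that the fraction $(w-1)/w$ of the DoF is achieved.

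\section{A Loss for Single-Antenna Channels}\label{sec:single}

The networks of Theorem~\ref{thm:conv} are large and use many antennas. For $r=2$, neither feature is needed for a strict loss. Consider two unicast sessions with source inputs $U_1,U_2$, and two relays ${\rm a}$ and ${\rm b}$. Every node has one antenna. Both relays hear $U_1$, destination~1 hears $X_{\rm a}$, and destination~2 hears $U_2+X_{\rm a}-X_{\rm b}$, all in noise. The inter-radio gains are $1$ at ${\rm a}$ and $2$ at ${\rm b}$.

\begin{theorem}\label{thm:single}
In this network, $(1,1)\in\Dlin$ but $(1,1)\notin\Dc_2$.
\end{theorem}
\begin{IEEEproof}
If both full-duplex relays repeat their previous observation, the first flow cancels at destination~2. This achieves $(1,1)$.

Suppose that $(1,1)\in\Dc_2$. We use Lemma~\ref{lem:round} and the notation following it, and put $\mu(C)=\mathbb{E}|C|/n$. The radios hear $y_{\rm a}=u_1+x_{\rm a}$ and $y_{\rm b}=u_1+2x_{\rm b}$. Decoding at destination~1 requires $H(x_{\rm a})\approx1$. Since $x_{\rm a}-x_{\rm b}$ is a function of $W_1$, decoding at destination~2 requires
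\begin{equation*}
1\lesssim I(W_2;u_2+x_{\rm a}-x_{\rm b})\lesssim1-H(x_{\rm a}-x_{\rm b}).
\end{equation*}
Thus $H(x_{\rm a}-x_{\rm b})\approx0$ and $H(x_{\rm b})\approx1$.

Consider either relay, and let $C_S$ be the set of times at which its transmitting set is $S$. Its input $x$ vanishes on $C_\emptyset$ and is a function of $y$ outside $C_{\{1,2\}}$. As $H(x)\approx1$, both of these sets have $\mu\approx0$. For the same reason, $H(x^C)\approx\mu(C)$ for every $C$ determined by $\Gamma$. Hence
\begin{equation*}
\mu(C_{\{1\}})\approx H(x^{C_{\{1\}}})\leq H(y^{C_{\{2\}}\cup C_\emptyset})\lesssim\mu(C_{\{2\}}),
\end{equation*}
where the first signal is a function of the second. The same holds with the radios exchanged, so all these terms agree up to $o(1)$. It follows that $H(y^{C_{\{2\}}}|x^{C_{\{1\}}})\approx0$, and likewise with the radios exchanged.

Now choose $i,j\in\{1,2\}$ such that $C=C^{\rm a}_{\{i\}}\cap C^{\rm b}_{\{j\}}$ has $\mu(C)\gtrsim1/4$, and let $\bar C$ be its complement. Up to negligible entropy, $x_{\rm a}^{\bar C}$ determines $x_{\rm b}^{\bar C}$, and hence both $y_{\rm a}^C$ and $y_{\rm b}^C$. Since
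\begin{equation*}
x_{\rm a}=y_{\rm b}-y_{\rm a}+2(x_{\rm a}-x_{\rm b}),
\end{equation*}
it also determines $x_{\rm a}^C$ up to negligible entropy. Then $H(x_{\rm a})\lesssim\mu(\bar C)\lesssim3/4$, a contradiction.
\end{IEEEproof}

\section{Conclusion}

We compared virtual and ideal full-duplex relays over all Gaussian networks and traffic patterns, for radios with equal external gains and a common nonzero inter-radio channel. Two radios guarantee exactly one half of the full-duplex DoF region, and three radios guarantee exactly two thirds. In both cases a single parity check across copies of the code is optimal in the worst case. The lossless behavior seen on the multihop line thus depends on its traffic pattern.

For $r\geq4$, we have only placed the unrestricted efficiency between $1-1/r$ and $1-1/w_r$. By Theorem~\ref{thm:lin}, a smaller upper bound would require networks in which linear relaying is not DoF-optimal. Our converse also uses multi-antenna relays and specially chosen gains. The exact worst case for single-antenna relays, or for generic gains, remains open.

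\end{document}
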